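# Tensor cluster expansion features certify at most one bit of entropy per site

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask how much configurational entropy an alloy must have if its tensor cluster expansion (TCE) features, at every body order and range, equal those of the ideal random solution. We show that the infimum never exceeds $k_B\ln2$ per site, however many species are present. We then show that, for every equiatomic alloy other than the ternary and for many other compositions, it is exactly the mixing entropy of the most balanced division of the species into two groups. For an equiatomic quinary this is $0.673\,k_B$, against an ideal value of $1.609\,k_B$. In the remaining cases the same formula is correct to within $0.026\,k_B$. The ceiling $k_B\ln 2$ also holds when the ideal solution is replaced by any finite-range Gibbs state.

## 1 Introduction

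Cluster correlations are the standard description of chemical order on a lattice [1]. Recently, Jeffries, Martinez and Zarkadoula [2] extended TCE to arbitrary body order and proved that its features lie in the span of MACE features [3]. They note that the inclusion is not an equivalence, and argue that what matters for screening is whether the two representations carry nearly the same information.

Their features are symmetric in the species indices. A feature therefore records which species occupy a cluster, but not where in the cluster each one sits. One might expect overlapping clusters of all shapes to restore this information, and for a binary alloy they do. A natural test for more species follows the logic of special quasirandom structures [4]: *if every TCE feature has its ideal random value, how disordered must the alloy be?*

The closest earlier results concern correlations of bounded order. Höffe and Baake [5] and Baake and Grimm [6] showed that ideal pair correlations are compatible with zero entropy. Albanna et al. [7] and Gavinsky and Pudlák [8] bounded the least joint entropy under pairwise and $d$-wise constraints, and it is subextensive in the cases they settle. With all orders included, the answer is extensive. The question is also related to channel resolvability [9], including its exact form [10], where a low-entropy input must reproduce the output of one given channel. Here, one input must exactly reproduce the outputs of all memoryless binary-output channels at once. To our knowledge, this problem has not been studied.

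In this work, we first obtain the ceiling of one bit by counting constraints. We then go below this count and reach the exact value, by constructing an approximate solution from a random code and removing its error at negligible cost in entropy.

## 2 Theory

Let $\Sigma=\{1,\dots,q\}$, $q\ge2$, be the species, with concentrations $p_a>0$, and set $k_B=1$. The sites form a discrete set $\mathcal L\subset\mathbb R^3$ with finitely many orbits under its translation group $\Gamma\cong\mathbb Z^d$, $d\geq1$. A *state* is a $\Gamma$-invariant probability measure on $\Sigma^{\mathcal L}$. In the *ideal solution*, the sites are independent with law $p$.

The TCE features of Ref. [2] are

$$N^{[\ell]}_{\alpha_1\cdots\alpha_m}=\sum_{i_1,\dots,i_m}A^{[\ell]}_{i_1\cdots i_m}\prod_{k=1}^m X_{i_k\alpha_k}.$$

Here $X_{i\alpha}$ indicates that site $i$ holds species $\alpha$. The tensor $A^{[\ell]}$ indicates that the sites, in some order, have the pairwise neighbor shells $\ell$. Each distance defines its own shell, so $[\ell]$ is a congruence class of clusters. We normalize by $\sum A^{[\ell]}$, as in Ref. [2]. Up to a multinomial factor, a normalized feature of a state is the probability that a uniformly chosen copy of the cluster, modulo $\Gamma$, has a given *composition*, i.e. a given multiset of species.

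We call a state a *mimic* of another if all their normalized features agree, and define

$$s(p)=\inf\{\text{entropy per site of a mimic of the ideal solution}\}.$$

For example, take three equiatomic species, labeled modulo 3, and partition the sites into ordered pairs. Independently, give each pair the occupation $(a,a)$ with probability $1/9$ and $(a,a+1)$ with probability $2/9$, for each $a$. Every finite set of sites then has a multinomial composition, but the entropy is only $\ln3-\frac13\ln2$.

Let $h(t)=-t\ln t-(1-t)\ln(1-t)$, and describe the most balanced division of the species by

$$t_*=\max\{p(A):A\subset\Sigma,\ p(A)\le\tfrac12\},\qquad h_*=h(t_*)=\max_Ah(p(A)).$$

**Theorem 1.** *For every lattice and composition, $h_*\le s(p)\le\min(\ln2,\ h_*+0.026)$. Moreover,*

$$s(p)=h_*$$

*in each of the following cases:*

- *(a) $t_*\ge4/9$;*
- *(b) some species has concentration at least $1/2$;*
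- *(c) the alloy is equiatomic and $q\ne3$.*

*For the equiatomic ternary, $0.636<s(p)<0.658$. All upper bounds are approached by ergodic states in which every finite set of sites has an exactly multinomial composition.*

**Theorem 2.** *For every $\varepsilon>0$, every translation-invariant Gibbs state of a finite-range interaction has a mimic with entropy at most $\ln2+\varepsilon$ per site.*

The constant in Theorem 2 is sharp, by Theorem 1 with $t_*=1/2$. Theorem 2 is proved in Sec. 3. The proof of Theorem 1 is outlined in Sec. A.1 and given in full in Sec. A.2.

## 3 Methods

We write $\mu(F)$ for the integral of $F$ against $\mu$. For $y\in\mathbb C^\Sigma$ and a finite set of sites $I$, let

$$W_y=\operatorname{span}\Big\{x\mapsto\prod_{i\in S}y(x_i):S\subset I\Big\}=\operatorname{span}(1,y)^{\otimes I}.$$

Two complex measures on $\Sigma^I$ are *equivalent*, $\mu\equiv\mu'$, if they agree on every $W_y$. A measure equivalent to zero is *null*. As a polynomial in $y$, $\mu(\prod_Sy)$ is the generating function of the composition of $S$. Equivalence therefore means that every $S\subset I$ has the same composition law under both measures. It is preserved by linear combinations, tensor products and permutations of sites.

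An *exact block* is a probability measure equivalent to $p^{\otimes I}$. Given an exact block on $k$ sites, tile $\mathcal L$ by supercells of $k$ unit cells, fill them with independent copies of the block, and average over translations. The result is an ergodic mimic with the same entropy per site, in which all compositions are multinomial. Upper bounds on $s(p)$ thus reduce to finding exact blocks of low entropy.

**Proof of Theorem 2.** On $k$ sites, an equivalence class is fixed by at most $2^k(k+1)^q$ linear conditions. By Carathéodory's theorem, used as in Refs. [7, 11], every probability measure is equivalent to one with at most $2^k(k+1)^q+1$ atoms.

Place boxes of $k$ sites periodically, separated by corridors wider than the interaction range. Given the corridors, the boxes are independent. Replace the conditional law of each box by an equivalent law with few atoms, using the same rule for all boxes. The composition law of every finite set is unchanged. The entropy per site is at most $\ln2+o(1)$ as the boxes grow, and averaging over translations does not alter it. ∎

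To go below $\ln2$, we use the quantity

$$R(p)=\sup_{r,\varphi}\Phi(r,\varphi),\qquad\Phi=\sum_ap_a\ln(1+\varphi_a^2)-\ln\sum_a\frac{p_a^2}{r_a}.\tag{1}$$

Here $r$ ranges over strictly positive probability vectors, and $\varphi\in\mathbb R^\Sigma$ satisfies $\sum r_a\varphi_a=0$ and $\sum r_a\varphi_a^2=1$. Taking $r=p$, with $\varphi$ constant on $A$ and on its complement, gives $\Phi=h(p(A))$. Hence $R(p)\ge h_*$. The Appendix proves

$$h_*\le s(p)\le R(p)\tag{2}$$

and then shows that $R(p)=h_*$ in cases (a)–(c).

## 4 Results

For equiatomic alloys with $q\ne3$, Theorem 1 gives $s=h(\lfloor q/2\rfloor/q)$. The first values are as follows.

| Species $q$ | Ideal entropy $\ln q$ | Least entropy $s$ with ideal TCE features |
|---|---|---|
| 2 | 0.693 | 0.693 |
| 3 | 1.099 | between 0.636 and 0.658 |
| 4 | 1.386 | 0.693 |
| 5 | 1.609 | 0.673 |
| 6 | 1.792 | 0.693 |
| 7 | 1.946 | 0.683 |

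The entropy certified by the features is not monotone in the number of species. It is smaller for a quinary than for a binary.

These values apply to the monolayers discussed in Ref. [2]. In equiatomic $(\mathrm{VNbMoTaW})\mathrm S_2$, the sulfur sites are fixed, so the features of the monolayer reduce to those of the metal sublattice. Up to 58% of the ideal mixing entropy can then be absent without changing any feature. At 1000 K, this is about 81 meV of free energy per metal atom. In equiatomic $(\mathrm{W,Mo,Ta})(\mathrm{S,Se,Te})_2$, independent mimics on the two sublattices reach an entropy below $0.658$ per atom.

The missing order can be very local. In Sec. A.3, we give a mimic that a single three-body MACE feature distinguishes from the ideal solution. No function of the full TCE vector, linear or otherwise, can therefore recover that feature.

## 5 Discussion

The loss of information comes from symmetrizing the species independently of the geometry. Before this step, the counts of large clusters determine the symmetry-averaged state (Step 1 below), and hence its entropy. Keeping the non-symmetrized counts of Ref. [2] therefore removes the degeneracy, whereas raising the body order or the cutoff does not. Our results concern the worst case, and do not contradict the screening performance reported there for randomly generated samples.

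The main limitation is that $s(p)$ is not determined exactly outside cases (a)–(c). For the equiatomic ternary, the choice $r=(0.285,0.43,0.285)$, $\varphi=(-1,0,1)/\sqrt{0.57}$ gives $R(p)>0.638>h_*$, so Eq. (2) cannot close that gap. Furthermore, the optimal mimics are obtained non-constructively, and we do not claim that they are equilibrium states of realistic Hamiltonians.

## 6 Conclusions

In this work, we prove that TCE features of all orders certify at most one bit of entropy per site for any finite-range Gibbs state. For the ideal solution, the certified entropy is that of the most balanced pseudo-binary alloy. This holds exactly for all equiatomic alloys except the ternary, and to within $0.026\,k_B$ at every composition.

## References

1. J. M. Sanchez, F. Ducastelle and D. Gratias, Physica A **128**, 334 (1984).
2. J. Jeffries, E. Martinez and E. Zarkadoula, *Tensor cluster expansion as an efficient surrogate for multi-ACE*, arXiv:2610.41969.
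3. I. Batatia et al., Adv. Neural Inf. Process. Syst. **35** (2022).
4. A. Zunger, S.-H. Wei, L. G. Ferreira and J. E. Bernard, Phys. Rev. Lett. **65**, 353 (1990).
5. M. Höffe and M. Baake, Z. Kristallogr. **215**, 441 (2000).
6. M. Baake and U. Grimm, arXiv:0810.5750.
7. B. F. Albanna, C. Hillar, J. Sohl-Dickstein and M. R. DeWeese, Entropy **19** (2017), arXiv:1209.3744.
8. D. Gavinsky and P. Pudlák, Comment. Math. Univ. Carolin. **57**, 333 (2016).
9. T. S. Han and S. Verdú, IEEE Trans. Inf. Theory **39**, 752 (1993).
10. L. Yu and V. Y. F. Tan, arXiv:1707.00810 and arXiv:1712.06804.
11. D. Koller and N. Megiddo, SIAM J. Discrete Math. **7**, 260 (1994).
12. D. R. Lewis, Studia Math. **63**, 207 (1978).
13. G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, Sec. 2.24.
14. V. Strassen, J. Reine Angew. Math. **384**, 102 (1988); T. Fritz, arXiv:1810.08667.
15. W. Rudin, *Functional Analysis*, Ch. 11.

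## A Appendix

### A.1 Outline of proof

The lower bound holds because every merging of the species into two groups turns a symmetry-averaged mimic into an ideal binary solution (Step 1).

For the upper bound, we construct a noisy random code $G$ of entropy close to $R(p)$ that is nearly ideal on a class of test functions (Steps 2 and 3). Its error $D$ has small spectral radius in a suitable Banach algebra, so high tensor powers of $D$ are very small (Step 4). We then join many permuted copies of $G$ in such a way that all low powers of $D$ cancel. An admixture of vanishing weight repairs what remains (Step 5). Finally, we evaluate $R(p)$ (Step 6).

Step 2 is a change of density in the manner of Lewis [12], and Step 3 builds on the random codes of resolvability theory [9, 10]. The repeated use of one multiplier in Step 4 follows an idea from the theory of asymptotic spectra [14]. We use two classical results:

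- **Pólya's theorem** [13]. If a real homogeneous polynomial is strictly positive on the simplex $\{f\ge0,\ \sum f_x=1\}$, then its product with a high power of $\sum f_x$ has nonnegative coefficients.
- **Gelfand's formula** [15]. In a commutative unital complex Banach algebra, $\lim\|D^m\|^{1/m}=\max_\chi|\chi(D)|$. Here $\chi$ ranges over the characters, and every character has norm at most 1.

### A.2 Full proof

#### Step 1: The lower bound

Choose an affine basis $B\subset\mathcal L$ of the affine hull of $\mathcal L$. Modulo $\Gamma$, it has finitely many isometric embeddings in $\mathcal L$, and each extends to a unique isometry $g$ of the hull. In particular, $\Gamma$ has finite index in the symmetry group of $\mathcal L$.

If $g\mathcal L\subset\mathcal L$, then two powers of $g$ agree modulo $\Gamma$, and so $g\mathcal L=\mathcal L$. For each of the other embeddings, add to $B$ one site that $g$ sends outside $\mathcal L$. Call the resulting finite set $S_0$. If $S$ contains a translate of $S_0$, then every congruent copy of $S$ in $\mathcal L$ is its image under a symmetry.

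Let $\omega$ be a mimic of the ideal solution, and let $\bar\omega$ be its average over the symmetries modulo $\Gamma$. The two states have the same entropy. Fix $A\subset\Sigma$ with $0<p(A)<1$. For $S$ as above, equality of the features gives

$$\bar\omega(x_i\in A\text{ for all }i\in S)=p(A)^{|S|}.$$

Take a large box $Q$. By inclusion–exclusion, the set $\{i\in Q:x_i\in A\}$ equals $S$ with the Bernoulli probability whenever $S\subset Q$ contains a translate of $S_0$. The total Bernoulli probability of these sets $S$ tends to 1 as $Q$ grows. The field $1_A(x_i)$ is therefore i.i.d. under $\bar\omega$, and the entropy is at least $h(p(A))$. This proves $s(p)\ge h_*$.

#### Step 2: A reproducing kernel

The space $W_y$ is unchanged by invertible affine changes of $y$. We may thus take $y$ in the compact sphere $\mathbb S=\{y:\sum p_ay_a=0,\ \sum p_a|y_a|^2=1\}$. Let $\mathbb S_0\subset\mathbb S$ consist of the complex multiples of real vectors.

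**Lemma 1.** *Let $R_1>R(p)$. There are an open neighborhood $U$ of $\mathbb S_0$ in $\mathbb S$ and finitely many positive vectors $w$, each with $\sum p_a\ln w_a<R_1$, with the following property. For every $y\in U$, there are a kernel $k(a,b)$ and one of these $w$ such that*

$$\sum_bp_bk(a,b)f(b)=f(a)\quad\text{for }f\in\operatorname{span}(1,y),\qquad\sum_a\frac{p_a|k(a,b)|^2}{w_a}\le1\quad\text{for all }b.$$

*Proof.* First let $y$ be real. For a positive vector $r$, put

$$v_a=(1,y_a)^T,\qquad K_r(a,b)=v_a^T\Big(\sum_cr_cv_cv_c^T\Big)^{-1}v_b,\qquad Z=\sum_a\frac{p_a^2}{r_a}.$$

The function $\sum_ap_a\ln K_r(a,a)-\ln Z$ is invariant under scaling of $r$. On the simplex it equals $\Phi(r,\varphi)$, where $\varphi$ is $y$ standardized under $r$.

Let $m=\min r_a$. Since $K_r(a,a)\le1/r_a$ and some $r_a$ is at least $1/q$, the first term is at most $(1-p_{\min})\ln(1/m)+\ln q$. Also $Z\ge p_{\min}^2/m$. The function therefore tends to $-\infty$ at the boundary of the simplex and has an interior maximum. By scale invariance, all its partial derivatives vanish there. Using $\partial K_r(a,a)/\partial r_b=-K_r(a,b)^2$, we obtain

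$$\sum_ap_a\frac{K_r(a,b)^2}{K_r(a,a)}=\frac{p_b^2}{r_b^2Z}.$$

Set $k(a,b)=K_r(a,b)r_b/p_b$ and $w_a=K_r(a,a)/Z$. Both required relations hold, and $\sum p_a\ln w_a\le R(p)$.

With $r$ fixed, the formula for $k$ is unchanged when $y$ is multiplied by a phase. It remains continuous and reproducing at nearby complex $y$. After enlarging $w$ slightly, the same $w$ therefore serves on a neighborhood. Compactness of $\mathbb S_0$ completes the proof. ∎

#### Step 3: An approximate block

We work on $n$ sites, with $L=p^{\otimes n}$. For $z\in\Sigma^n$, a *cell of $z$* is a nonempty set consisting of all $x$ with a given joint type (joint empirical distribution) with $z$. Each $z$ has at most $(n+1)^{q^2}$ cells. A cell is *binary* if $z$ uses at most two letters.

Call a nonnegative measure $\nu$ *light* if $\nu(E)\le L(E)$ for every binary cell $E$. We need the following stability property.

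> (∗) Let $\kappa(x,z)\ge0$ be invariant under simultaneous permutations of the sites in $x$ and $z$, and suppose $L\kappa\le cL$ with $c>0$. If $\nu$ is light, then so is $\nu\kappa/c$.

Here $(\nu\kappa)(z)=\sum_x\nu(x)\kappa(x,z)$. To see this, let $E$ be a cell of a binary word. The nonnegative function $\kappa(\cdot,E)$ is constant on the cells of that word, so $(\nu\kappa)(E)\le(L\kappa)(E)\le cL(E)$.

Define the test functions

$$\mathcal F=\Big\{F\in\bigcup_yW_y:\ \nu(|F|)\le1\text{ for every light }\nu\Big\}.$$

**Lemma 2.** *Let $R'>R(p)$ and $\varepsilon>0$. For all large $n$, there is a probability measure $G$ on $\Sigma^n$ such that:*

- *its entropy satisfies $H(G)\le nR'$;*
- *its average over all permutations of the sites is $L$;*
- *$|G(F)-L(F)|\le\varepsilon$ for all $F\in\mathcal F$.*

*Proof.* Fix $R(p)<R_1<R_2<R'$ and put $M=\lceil e^{nR_2}\rceil$. Call a type *typical* if each entry is within $n^{-1/3}$ of the corresponding entry of $p$. In each typical type class, draw $M$ independent uniform words and divide the $L$-mass of the class equally among them. On the atypical classes, keep $L$. Call the resulting probability measure $C$.

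For a cell $E$, the difference $C(E)-L(E)$ is a sum of independent centered terms, each bounded by $1/M$, with total variance at most $L(E)/M$. By Bernstein's inequality,

$$|C(E)-L(E)|\le2n\sqrt{L(E)/M}+n^2/M\tag{3}$$

fails with probability at most $2e^{-n^2}$. There are at most $q^n(n+1)^{q^2}$ cells in all, so we may fix $C$ satisfying Eq. (3) for every cell.

A binary cell of typical type $\tau$ has $L(E)\ge e^{-nI-o(n)}$, uniformly, where $I$ is the mutual information of the joint type. Mutual information is convex in the channel, so

$$I\le\max_Ah(\tau(A))=h_*+o(1).$$

Since $R_2>h_*$, the product $ML(E)$ is exponentially large. Equation (3) then gives $C(E)\le2L(E)$. Thus **$C/2$ is light**.

Let $T_\rho$ be the noise that keeps each site with probability $\rho$ and otherwise resamples it from $p$. Put $G=CT_\rho$, where $\rho\in(0,1)$ is fixed so close to 1 that

$$H(G)\le n\big[R_2+h(\rho)+(1-\rho)\ln q+o(1)\big]\le nR'.$$

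The permutation average of $C$ is $L$, and hence so is that of $G$. It remains to show that $(C-L)(T_\rho F)\to0$ uniformly over $F\in\mathcal F$. Let $F\in W_y$ with $y\in\mathbb S$.

*Case 1: $y\in U$.* By (∗), the function $F'=T_\rho F$ lies in $\mathcal F\cap W_y$. Put $K(x,z)=\prod_ik(x_i,z_i)$ for typical $x$, and $K(x,z)=0$ otherwise. Since $C$ and $L$ agree at atypical words, Lemma 1 gives, for large $n$,

$$(C-L)(F')=\sum_{x,z}(C-L)(x)K(x,z)L(z)F'(z),\qquad\sum_xL(x)|K(x,z)|^2\le e^{nR_1}.$$

On each cell $E$ of $z$, the function $K(\cdot,z)$ is constant, with modulus at most $\sqrt{e^{nR_1}/L(E)}$. Split $K=K'+K''$, where $K'$ is the part on cells with $L(E)\ge1/M$. Put

$$c_n=(n+1)^{q^2}\sqrt{e^{nR_1}/M},$$

which is exponentially small.

By Eq. (3), $|(C-L)(K'(\cdot,z))|\le3n^2c_n$ for every $z$. Since $L(|F'|)\le1$, the contribution of $K'$ is at most $3n^2c_n$.

For $K''$, we have $L(|K''(\cdot,z)|)\le c_n$ for every $z$. The kernel $\kappa(x,z)=|K''(x,z)|L(z)$ therefore satisfies (∗) with $c=c_n$. Hence $(C\kappa)(|F'|)\le2c_n$ and $(L\kappa)(|F'|)\le c_n$. The total is at most $(3n^2+3)c_n$, which tends to zero.

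*Case 2: $y\notin U$.* Write $F=\sum_Sc_S\prod_{i\in S}y(x_i)$. Define the polynomial

$$g(\zeta)=(C-L)(T_\zeta F),\qquad T_\zeta F=\sum_S\zeta^{|S|}c_S\prod_{i\in S}y(x_i),\qquad\zeta\in\mathbb C.$$

On the compact set $\mathbb S\setminus U$, the vectors $1$, $\operatorname{Re}y$, $\operatorname{Im}y$ are linearly independent. There is thus a uniformly bounded real-linear map $\zeta\mapsto u_\zeta$, into real measures of total mass zero on $\Sigma$, with $u_\zeta(y)=\zeta$. Put

$$\mu_a^\zeta=p+(\operatorname{Re}\zeta)(\delta_a-p)+(\operatorname{Im}\zeta)\,u_{\mathrm iy_a}.$$

Then $\mu^\zeta_a(y)=\zeta y_a$ and $\sum_ap_a\mu^\zeta_a=p$. For $\zeta\in[0,\rho]$, all entries of $\mu_a^\zeta$ are at least $(1-\rho)p_{\min}$. The $\mu_a^\zeta$ are therefore probability vectors on a connected open neighborhood $\Omega\subset\mathbb C$ of $[0,\rho]$ that is independent of $y$ and $n$.

For $\zeta\in\Omega$, the operator $T_\zeta$ acts on $W_y$ as the stochastic kernel $\prod_i\mu^\zeta_{x_i}(z_i)$, which preserves $L$. By (∗), $|g|\le3$ on $\Omega$.

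The products $\prod_Sy$ are orthonormal in $L^2(L)$ and bounded by $p_{\min}^{-|S|/2}$, so $|c_S|\le p_{\min}^{-|S|/2}$. Each product is also constant on the cells of the binary word that marks $S$. By Eq. (3), the $j$th Taylor coefficient of $g$ at 0 is at most

$$(n/p_{\min})^j(n+1)^{q^2}\,3n^2M^{-1/2}$$

in modulus. This tends to zero for each fixed $j$. By Montel's theorem and the identity theorem, every sequence of such polynomials with $n\to\infty$ converges to zero on $\Omega$. Thus $g(\rho)\to0$ uniformly. ∎

#### Step 4: Tensor powers of the error

For a complex measure $\mu$ on finitely many sites, define

$$\|\mu\|=\inf\{c\geq0:\ \mu\equiv\mu'\text{ and }|\mu'|\le cP\text{ for some }\mu'\text{ and some exact block }P\}.$$

Exact blocks are closed under mixtures, tensor products and site permutations. Consequently, $\|\cdot\|$ is a norm on equivalence classes, invariant under site permutations and submultiplicative under tensor products. Exact blocks have norm at most 1.

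**Lemma 3.** *Let $D$ be a measure on $\Sigma^n$ with $|D(F)|\le\varepsilon$ for all $F\in\mathcal F$. Then $\lim_m\|D^{\otimes m}\|^{1/m}\le\varepsilon$.*

*Proof.* Identify a block-symmetric measure $\mu$ on $(\Sigma^n)^m$ with the form $\mu(f^{\otimes m})$, which has degree $m$ in the variables $(f_x)_{x\in\Sigma^n}$. Multiplication of forms corresponds to the symmetrized tensor product, and the null forms span a homogeneous ideal $\mathcal I$.

The $\ell^1$ sum of the graded pieces of the quotient by $\mathcal I$ is a commutative unital Banach algebra. A character of this algebra is evaluation at some function $F:\Sigma^n\to\mathbb C$ at which $\mathcal I$ vanishes. By Gelfand's formula, it suffices to show that every such character has $F\in\mathcal F$.

*First, $F$ lies in some $W_y$.* A *slice* of $f$ is the function on $\Sigma$ obtained by fixing all sites but one. For two slices $f',f''$ and real zero-mass measures $u,v$ on $\Sigma$, consider

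$$Q(f)=u(f')v(f'')-v(f')u(f'').$$

This quadratic form is null. Indeed, on a product $\prod_Sy$, each of the two free sites carries a factor $1$ or $y$, and in every case the two terms are equal.

Letting $u,v$ range over a basis gives finitely many real forms $Q_j\in\mathcal I$. If they all vanish at $f$, then all slices of $f$ are proportional modulo constants. The slices then lie in a single space $\operatorname{span}(1,y)$, so $f\in W_y$. If $f$ is real, $y$ can be chosen real. In particular, $F\in W_y$ for some $y$.

*Second, $\nu(|F|)\le1$ for every light $\nu$.* Suppose that $f\ge0$ and that all $Q_j(f)$ vanish. Then $f\in W_y$ for a real $y$, which we normalize to have minimum 0 and maximum 1. Multi-affine interpolation gives

$$f(x)=\sum_{\beta\in\{0,1\}^n}f_\beta\prod_iy(x_i)^{\beta_i}\big(1-y(x_i)\big)^{1-\beta_i}.$$

Each $f_\beta$ is a value of $f$, and so is nonnegative. Each product is nonnegative and constant on the cells of the binary word $\beta$. Hence $\nu(f)\le L(f)$.

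Fix $\eta>0$. By compactness, for a large constant $c$ the quartic form

$$L^3\big((1+\eta)L-\nu\big)+c\sum_jQ_j^2$$

is strictly positive on $\{f\ge0,\ L(f)=1\}$. Write $\mu\preceq\mu'$ if $\mu'-\mu$ is congruent modulo $\mathcal I$ to a form with nonnegative coefficients. Pólya's theorem, in the rescaled variables $L(x)f_x$, yields a $k$ with $\nu L^k\preceq(1+\eta)L^{k+1}$. Iterating with the same $k$, we find

$$\nu^mL^k\preceq(1+\eta)^mL^{m+k}\qquad\text{for all }m.$$

The measure $\nu^mL^k$ is therefore bounded pointwise by $(1+\eta)^m$ times an exact block.

Choose a function $\theta$ on $\Sigma^n$ with $|\theta|=1$ and $\theta F=|F|$. The form $(\theta\nu)^m(\theta L)^k$ has norm at most $(1+\eta)^m$. Applying the character gives

$$\nu(|F|)^m\,L(|F|)^k\le(1+\eta)^m.$$

If $F\neq0$, then $L(|F|)>0$. Letting $m\to\infty$ and then $\eta\to0$ gives $\nu(|F|)\le1$. ∎

#### Step 5: An exact block

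Fix $R'>R(p)$ and $\eta\in(0,1)$, and choose $\varepsilon>0$ with $(2\varepsilon)^\eta<1/2$. Take $n$ and $G$ from Lemma 2, and put $D=G-L$. By Lemma 3, there is a constant $c$ with $\|D^{\otimes m}\|\le c(2\varepsilon)^m$ for all $m$.

Write $G_\pi=L+D_\pi$ for the image of $G$ under a site permutation $\pi$. For a law $\lambda$ on $N$-tuples of permutations, let

$$P_0=\mathbb E_\lambda\bigotimes_{j=1}^NG_{\pi_j}.$$

We require that the marginal of $P_0$ on any set $J$ of at most $\eta N$ blocks be $L^{\otimes J}$. The uniform $\lambda$ meets this requirement, which consists of at most $2^Nq^{n\eta N}$ linear conditions. By Carathéodory's theorem, it is also met by some $\lambda$ with at most $2^Nq^{n\eta N}+1$ atoms.

For this $\lambda$, expand

$$P_0-L^{\otimes N}=\sum_{J\ne\emptyset}\mathbb E_\lambda\Big[\bigotimes_{j\in J}D_{\pi_j}\Big]\otimes L^{\otimes J^c}.$$

The terms with $|J|\le\eta N$ vanish, as is seen by substituting $D_\pi=G_\pi-L$ and using the marginal conditions. Since the norm is permutation invariant,

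$$\|P_0-L^{\otimes N}\|<\delta_N:=2c\,2^N(2\varepsilon)^{\eta N}\longrightarrow0.$$

Thus $P_0-L^{\otimes N}\equiv\mu'$, with $|\mu'|\le\delta_NP$ for some exact block $P$. Taking real parts, we may assume that $\mu'$ is real. Then

$$P_1=\frac{P_0+(\delta_NP-\mu')}{1+\delta_N}$$

is nonnegative and equivalent to $L^{\otimes N}$, so it is an exact block. It is a mixture that gives weight $1/(1+\delta_N)$ to $P_0$. Hence

$$H(P_1)\le\ln2+\ln\big(2^Nq^{n\eta N}+1\big)+NnR'+\delta_NNn\ln q.$$

Divide by $nN$ and let $N\to\infty$, then $n\to\infty$, $\eta\to0$ and $R'\to R(p)$. By Sec. 3, $s(p)\le R(p)$, which completes the proof of Eq. (2).

#### Step 6: Evaluation of $R(p)$

Fix an admissible pair $(r,\varphi)$, and put $Z=\sum p_a^2/r_a$.

*The ceiling and case (b).* The numbers $\lambda_a=r_a(1+\varphi_a^2)$ are the diagonal entries of a rank-two orthogonal projection. Thus $\lambda_a\le1$ and $\sum\lambda_a=2$. Jensen's inequality gives $\ln Z\ge\sum p_a\ln(p_a/r_a)$, and so

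$$\Phi\le\sum_ap_a\ln(\lambda_a/p_a)\le\ln2.$$

If $p_1\ge1/2$, the middle expression is at most

$$p_1\ln\frac{\lambda_1}{p_1}+(1-p_1)\ln\frac{2-\lambda_1}{1-p_1}.$$

This increases for $\lambda_1\le1$, so it is at most $h(p_1)=h_*$. This proves (b).

*A family of bounds.* For $t\in[1/3,1/2]$, define functions of a real variable $\varphi$ by

$$\xi=t+\sqrt{t(1-t)}\,\varphi,\qquad\sigma=\sqrt{\xi^2+(1-\xi)^2},\qquad\gamma_t(\varphi)=\ln(1+\varphi^2)+2-2\sigma.$$

The constraints give $\sum r_a\sigma_a^2=1$, so $(\sum p_a\sigma_a)^2\le Z$ by Cauchy–Schwarz. Using $\ln x\le x-1$, we obtain

$$\Phi\le\sum_ap_a\gamma_t(\varphi_a).\tag{4}$$

We claim the following.

- (i) $\gamma_t(\varphi)\le-\ln t$ for all $\varphi$.
- (ii) Suppose $\varphi_0\le0$, $\xi(\varphi_0)>0$ and $\gamma_t(\varphi_0)\le-\ln(1-t)$. Then $\gamma_t(\varphi)\le-\ln(1-t)$ for all $\varphi\le\varphi_0$.

Put $\kappa=(1-2t)/t\in[0,1]$, so that $1+\varphi^2=(\sigma^2+\kappa\xi^2)/(1-t)$. This is at most $\sigma^2/t$, and $\sigma^2\le e^{2\sigma-2}$, which proves (i).

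The inequality in (ii) is equivalent to $\kappa\xi^2\le e^{2\sigma-2}-\sigma^2$. For $\xi\le0$, it holds because the right side is at least $(\sigma-1)^2\ge\xi^2$. For $0<\xi\le1/2$, put $\Delta=1-\sigma$. Then

$$\frac{e^{2\sigma-2}-\sigma^2}{\xi^2}=\Big(\frac\Delta\xi\Big)^2\Big[4\int_0^1(1-u)e^{-2\Delta u}\,du-1\Big].$$

On this interval $\Delta$ is concave and increasing in $\xi$, and it vanishes at $\xi=0$. Both factors are therefore decreasing, and both are nonnegative. This proves (ii).

*Case (a) and the general bound.* For $t\in[4/9,1/2]$, we have

$$\gamma_t(0)\le2-\sqrt2<\ln(9/5)\le-\ln(1-t),$$

so (ii) applies with $\varphi_0=0$. Replacing $\varphi$ by $-\varphi$ if necessary, we may assume that $\{a:\varphi_a>0\}$ has $p$-mass at most $1/2$, and hence at most $t_*$. Equation (4) gives

$$R(p)\le-t_*\ln t-(1-t_*)\ln(1-t).$$

If $t_*\ge4/9$, the choice $t=t_*$ proves (a).

Otherwise, by (b), we may assume that all $p_a<1/2$. Then some set of species has mass in $[1/3,2/3]$: take one species of mass at least $1/3$ if there is one, and otherwise add species until the mass first reaches $1/3$. Thus $t_*\ge1/3$. With $t=4/9$, the bound exceeds $h_*$ by at most

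$$\tfrac13\ln\tfrac34+\tfrac23\ln\tfrac65<0.026.$$

*Equiatomic alloys.* Even $q$ and odd $q\ge9$ fall under (a). Let $q\in\{3,5,7\}$. After a change of sign, the median $\varphi_{\rm med}$ of the $\varphi_a$ is nonpositive.

Suppose first that $\varphi_{\rm med}\le-0.3$. Direct evaluation gives

$$\gamma_{2/5}(-0.3)<0.509<\ln\tfrac53,\qquad\gamma_{3/7}(-0.3)<0.542<\ln\tfrac74,$$

with $\xi>0$ in both cases. Take $t=2/5$ for $q=3,5$ and $t=3/7$ for $q=7$. Apply (ii) to the median and the values below it, and (i) to the others. This gives $\Phi\le h_*$ for $q=5,7$, and $\Phi<0.646$ for $q=3$.

Suppose next that $\varphi_{\rm med}\in[-0.3,0]$, and take $t=0.47$. On this interval,

$$\gamma_t''=\frac{2(1-\varphi^2)}{(1+\varphi^2)^2}-\frac{2t(1-t)}{\sigma^3}\ge1.53-\sqrt2>0.$$

Both endpoint values of $\gamma_t$ are below $0.584$, so convexity gives $\gamma_t(\varphi_{\rm med})<0.584$. Apply (i) to the $(q-1)/2$ larger values, and (ii) with $\varphi_0=0$ to the $(q-1)/2$ smaller values. Then

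$$\Phi\le\frac1q\Big[\frac{q-1}2\ln\frac1{0.47\cdot0.53}+0.584\Big].$$

For $q=3,5,7$, the right side is below $0.65798$, $0.6728$ and $0.6792$, respectively. Since $h(2/5)>0.6730$ and $h(3/7)>0.6829$, this proves (c). Together with $h(1/3)>0.636$, it also proves the ternary bounds, and Theorem 1 follows. ∎

### A.3 Three-body example

Take three equiatomic species on the triangular lattice. Let $f=(1,-1,0)$ and $g=(\frac12,\frac12,-1)$, which have mean zero and are orthogonal. Cut parallel rows into consecutive triples. Independently, give each triple the density

$$1+\tfrac12\,(f\otimes g\otimes f-g\otimes f\otimes f)$$

relative to the ideal law. This density is positive. The perturbation vanishes on $\prod_Sy$ when $|S|<3$, because $f$ and $g$ have mean zero. It also vanishes when $|S|=3$, because its two terms are equal there. The translation average is therefore a mimic.

Now sum $f(x_i)g(x_j)f(x_k)$ over collinear nearest-neighbor triples with middle site $j$. Each triple of the partition contributes, in expectation,

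$$\tfrac12(\mathbb Ef^2)^2\,\mathbb Eg^2=\tfrac19.$$

Every other triple contributes zero, since it contains a site independent of the other two. In the ideal solution, every triple contributes zero. The sum is a linear combination of non-symmetrized three-body counts. By the appendix of Ref. [2], it is thus an invariant MACE feature of correlation order two. It separates two states whose TCE features agree at every order.
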